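# Optimal Sampling Inequalities for Infinitely Smooth Functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

A sampling inequality bounds a function by a small multiple of a strong norm plus a multiple of a discrete norm. For infinitely smooth functions on Lipschitz domains, we determine the best exponential order of the first coefficient in terms of the second. Under unchanged hypotheses, this improves the main theorem of Rieger and Zwicknagl in every $L_q$-norm with $q<\infty$. For Gaussian native spaces, their order $\exp(-c|\log h|/\sqrt h)$ in the fill distance $h$ becomes $\exp(-c|\log h|^{3/2}/\sqrt h)$, which is optimal. On smooth convex domains of any dimension, the best constant is $c=\frac14\sqrt{w/q}$, where $w$ is the minimal width. This yields a sharp threshold for learning from inexact data.

**Keywords:** sampling inequalities, Gaussians, inverse multiquadrics, stability, norming sets, lower bounds

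**Classification:** 41A17, 41A25, 41A44, 41A63, 65D10

## 1 Introduction

The two terms of a sampling inequality play different roles in error analysis. One gives the convergence order of a recovery process, and the other measures its sensitivity to noise and regularization. We study how small the two can be at the same time.

Let $\Omega\subset\mathbb R^d$ be a bounded open Lipschitz domain satisfying an interior cone condition with radius $R_0$ and angle $\phi\in(0,\pi/2)$. We call a finite set $X\subset\Omega$ *$h$-dense* if its fill distance $\sup_{x\in\Omega}\operatorname{dist}(x,X)$ is at most $h$. Let $\mathcal H$ be a normed space of real functions on $\Omega$ such that, for some $1\le p<\infty$, $s\ge0$ and $C_E>0$,

$$\|u\|_{W_p^k(\Omega)}\le C_E^k\,k^{sk}\,\|u\|_{\mathcal H}\qquad\text{for all }k\in\mathbb N,\ u\in\mathcal H. \tag{1}$$

Native spaces of Gaussians satisfy this with $s=1/2$, and those of inverse multiquadrics with $s=1$.

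Building on results for finite smoothness [12, 14], Rieger and Zwicknagl [17, Theorem 3.5] proved for $1\le q\le\infty$ and small $h$ that

$$\|D^\alpha u\|_{L_q(\Omega)}\le\varepsilon\|u\|_{\mathcal H}+Ch^{-|\alpha|}\|u\|_{\ell_\infty(X)},\qquad
\varepsilon=\begin{cases}e^{-c|\log h|/\sqrt h},&s<1,\\ e^{-c/h^{1/(1+s)}},&s\ge1.\end{cases} \tag{2}$$

On cubes, they used a lemma of Madych and Nelson [13] to obtain better orders, at the price of an exponentially large factor in the discrete term [17, Theorem 4.5]. Later work treats further kernels [11], points that cluster at the boundary [18], greedily chosen points [22], and exact data on an interval [8].

In this paper, we fix $\alpha\in\mathbb N_0^d$ and $1\le q\le r\le\infty$. We denote by $\mathcal E(h,\Lambda)$ the least $\varepsilon\ge0$ such that

$$\|D^\alpha u\|_{L_q(\Omega)}\le\varepsilon\|u\|_{\mathcal H}+\Lambda\,h^{d/r-|\alpha|}\|u\|_{\ell_r(X)} \tag{3}$$

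for all $u\in\mathcal H$ and all $h$-dense sets $X$. Its size is governed by

$$\lambda:=\log\Lambda+\Big(\frac1q-\frac1r\Big)|\log h| \tag{4}$$

and

$$\Psi_s(h,\lambda):=\begin{cases}\min\{(\lambda/h)^{1/2},\,h^{-1}\}\,|\log h|,&s<1,\\[2pt] \min\{(\lambda/h)^{1/(1+s)},\,h^{-1/s}\},&s\ge1.\end{cases} \tag{5}$$

Theorem 3.2 states that $\mathcal E(h,\Lambda)\le e^{-c\Psi_s(h,\lambda)}$, uniformly for all $\Lambda$ above a constant $\Lambda_0$. Theorem 3.5 gives a matching lower bound on every such domain when $r=\infty$ or $q<r$, for a class of spaces that includes the native spaces above. In particular, for $q<\infty$ the inequality (2) holds with

$$\varepsilon=\begin{cases}e^{-c|\log h|^{3/2}/\sqrt h},&s<1,\\ e^{-c(|\log h|/h)^{1/(1+s)}},&s\ge1.\end{cases} \tag{6}$$

These orders are optimal, while for $q=\infty$ those in (2) are optimal.

Two further improvements follow. For $r=q$, we keep the orders in (2) and gain the full weight $h^{d/q}$ known from finite smoothness [12]. The weight in [17, Corollary 3.7] is $h^{\frac dq\frac{s-1}{s+1}}$, for $s\ge1$. Moreover, on compact subsets of $\Omega$, the orders known for cubes hold without the exponentially large factor (Corollary 3.3).

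For $0<s<1$ and smooth convex domains of minimal width $w$, we also find the constant in the exponent (Theorem 4.3). A typical case is $q<\infty$, $r=\infty$ and fixed $\Lambda\ge\Lambda_0$, where for the same class of spaces

$$\mathcal E(h,\Lambda)=\exp\Big(-\Big(\frac{1-s}{2}\sqrt{\frac wq}+o(1)\Big)\frac{|\log h|^{3/2}}{\sqrt h}\Big). \tag{7}$$

The closest earlier results on the trade-off are univariate and concern the uniform norm. Coppersmith and Rivlin [5] showed that a polynomial of degree $n\le N$, bounded by $1$ at $N+1$ equispaced points, is at most $e^{Cn^2/N}$ between them, and that this order is attained; see also [6]. Rakhmanov [16] showed that the growth is confined to the ends of the interval. These facts underlie the impossibility theorems in [15, 1], whose strategy our lower bounds follow.

We prove counterparts of these polynomial estimates for scattered points in any dimension. The instability then lies in a boundary layer of width about $\lambda h$. An $L_q$-norm gives this layer little weight, which explains the gain in (6). Applications are given in Sections 6 and 7.

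## 2 Estimates on Convex Sets and Cones

We write $\mathbb P_n$ for the real polynomials of degree at most $n$, $T_n$ for the Chebyshev polynomials, and $B(x,R)$ for closed balls. We put $\|f\|_S=\sup_S|f|$ and $\operatorname{sinc}t=(\sin t)/t$. Constants $c,C>0$ may change from line to line. They do not depend on $h$, $X$, $\Lambda$, the degrees, or the functions being estimated.

We use Bernstein's lemma: a univariate polynomial of degree $n$ that is bounded by $1$ on $[-1,1]$ is bounded by $\max_\pm|\tau\pm\sqrt{\tau^2-1}|^n$ at $\tau\in\mathbb C$. The following consequence is standard.

**Lemma 2.1** *Let $K\supset B(z,R_K)$ be compact and convex, and put $K_t=z+(1-t)(K-z)$. Then for $P\in\mathbb P_n$,*

$$\|P\|_K\le e^{3n\sqrt t}\|P\|_{K_t}\qquad(0<t\le1/4), \tag{8}$$

$$|P(x+\zeta)|\le e^{3n\sqrt{|\zeta|/R_K}}\|P\|_K\qquad(x\in K,\ \zeta\in\mathbb C^d,\ |\zeta|\le R_K/2). \tag{9}$$

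**Proof:** On segments starting at $z$, Bernstein's lemma gives the factor $\big(\frac{1+\sqrt t}{1-\sqrt t}\big)^n\le e^{3n\sqrt t}$. This proves (8).

For (9), write $\zeta=\zeta'+i\zeta''\ne0$ and $\epsilon^2=2|\zeta|/R_K\le1$. Consider the quadratic curve

$$\chi(\tau)=(1-\theta(\tau))x+\theta(\tau)z+\zeta'+\tau\zeta''/\epsilon,\qquad\theta(\tau)=\frac{\tau^2+\epsilon^2}{1+\epsilon^2}.$$

For $\tau\in[-1,1]$ we have $|\zeta'+\tau\zeta''/\epsilon|\le|\zeta|(1+\tau^2/\epsilon^2)\le\theta(\tau)R_K$, so $\chi(\tau)\in K$. Since $\chi(i\epsilon)=x+\zeta$, Bernstein's lemma for $P\circ\chi$ gives the factor $(\epsilon+\sqrt{1+\epsilon^2})^{2n}\le e^{2n\epsilon}$. □

By Cauchy's estimate, (9) implies the Markov inequality

$$\|D^\alpha P\|_K\le C(n^2/R_K)^{|\alpha|}\|P\|_K. \tag{10}$$

We also need the Fejér polynomials $g_j(t)=(1-T_j(1-2t))/(2j^2t)$, of degree $j-1$. Since $g_j(\sin^2\theta)=(\sin j\theta)^2/(j\sin\theta)^2$, we have

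$$g_j(0)=1,\qquad0\le g_j(t)\le\min\{1,(j^2t)^{-1}\}\quad(0<t\le1). \tag{11}$$

By (9), $|g_j|\le9$ on the disc $|t|\le1/(4j^2)$. Schwarz's lemma therefore gives

$$|g_j(t)-1|\le40j^2|t|\qquad(t\in\mathbb C,\ |t|\le1/(4j^2)). \tag{12}$$

The next lemma is a stable estimate at the center of a ball. It combines a Gaussian factor, as in regularized sampling series, with Beurling's device of sampling near a maximum [3]. A related univariate estimate appears in [2].

**Lemma 2.2** *Let $\rho\ge20h$, and suppose that every point of $B(x,\rho)$ is within distance $h$ of a finite set $Y\subset\mathbb R^d$. Let $\psi$ be entire on $\mathbb C^d$ with $\psi(0)=1$ and $|\psi(\zeta)|\le e^{|\operatorname{Im}\zeta|/(20h)}$. For a polynomial $P$, put $S=\max\{|P(x+\zeta)|:\zeta\in\mathbb C^d,\ |\zeta|\le4\rho\}$. Then*

$$|P(x+\tau v)|\le4\max_{y\in Y}|P(y)\psi(y-x)|+2e^{-\rho/(20h)}S$$

*for all real unit vectors $v$ and all $\tau\in\mathbb C$ with $|\tau|\le h$.*

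**Proof:** Assume $x=0$, and set

$$m=\frac\rho{20h},\qquad F(\zeta)=P(\zeta)\psi(\zeta)e^{-m\,\zeta\cdot\zeta/\rho^2},\qquad M=\max\{\|F\|_{B(0,\rho)},\,e^{-m}S\}.$$

Fix $y_0\in B(0,\rho)$ and a unit vector $v$. For $\tau=\tau'+i\tau''$ in the rectangle $|\tau'|\le2\rho$, $|\tau''|\le\rho$, the function $f(\tau)=F(y_0+\tau v)$ satisfies

$$|f(\tau)|\le S\exp\big(-m|y_0+\tau'v|^2/\rho^2+2m|\tau''|/\rho\big).$$

Hence $|f|\le M$ on the real segment, $|f|\le Me^{2m|\tau''|/\rho}$ on the vertical sides, and $|f|\le Me^{3m}$ on the horizontal sides. The maximum principle for $f(\tau)e^{\pm3im\tau/\rho}$ on the two halves of the rectangle yields

$$|f(\tau)|\le Me^{3|\tau''|/(20h)}. \tag{13}$$

Cauchy's estimate with radius $20h/3$ now gives $|f'|\le M/(2h)$ on $[-h,h]$. If $M>e^{-m}S$, we choose $y_0$ with $|F(y_0)|=M$ and find $y\in Y$ with $|F(y)|\ge M/2$. In either case,

$$M\le2\|P\psi\|_Y+e^{-m}S.$$

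Finally, let $|\tau|\le h$. Schwarz's lemma gives $|\psi(\tau v)-1|\le(e+1)/20$, and the Gaussian factor has modulus at least $e^{-1/400}$. Thus (13) with $y_0=0$ implies $|P(\tau v)|\le2M$. □

We deduce a multivariate inequality of Coppersmith–Rivlin type.

**Theorem 2.3** *Let $K$ be as in Lemma 2.1, and suppose that each point of $K$ is within distance $h$ of a finite set $X$. If $n^2h\ge R_K$ and $nh\le R_K/1000$, then*

$$\|P\|_K\le e^{1600\,n^2h/R_K}\|P\|_{X\cap K}\qquad\text{for all }P\in\mathbb P_n.$$

**Proof:** Put $\mu=n^2h/R_K\ge1$, $\sqrt t=500nh/R_K$ and $\rho=tR_K/4=62500\mu h$. By (8), there is $x\in K_t$ with $|P(x)|\ge e^{-1500\mu}\|P\|_K$. Since $B(x,4\rho)\subset K$, Lemma 2.2 applies with $Y=X\cap K$ and $\psi=1$. By (9), $S\le e^{1500\mu}\|P\|_K$. Therefore

$$e^{-1500\mu}\|P\|_K\le4\|P\|_{X\cap K}+2e^{-1625\mu}\|P\|_K,$$

and the last term can be absorbed. □

The exponential factor is needed only near the boundary. For $x\in\Omega$, let $X(x,R)$ consist of those $y\in X\cap B(x,R)$ for which the segment $[x,y]$ lies in $\Omega$.

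**Theorem 2.4** *There are constants $b=b(\phi)\ge1$ and $C=C(d,\phi,\alpha)$ with the following property. Let $X$ be $h$-dense, $0<R\le R_0$, and*

$$\mu:=n^2h/R\ge d+1,\qquad bnh\le R. \tag{14}$$

*Then for $P\in\mathbb P_n$ and $x\in\Omega$,*

$$|D^\alpha P(x)|\le Ch^{-|\alpha|}e^{b\mu}\max_{y\in X(x,R)}|P(y)|\Big(1+\frac{|y-x|}h\Big)^{-d-1}.$$

*The factor $e^{b\mu}$ can be omitted if $\operatorname{dist}(x,\partial\Omega)>b\mu h$.*

**Proof:** Denote the maximum by $P^*$. Let $K\subset\Omega$ be a cone with vertex $x$, unit axis $\xi$, angle $\phi$ and radius $R$. It contains a ball of radius $\beta R$, where $\beta=\sin\phi/(1+\sin\phi)$. Choose $b_1$ so large that

$$12\sqrt{b_1/\beta}+6400/\beta+1\le b_1/20,$$

and put $b=2b_1$ and $\rho=b_1\mu h$. By (14), $R/\rho\ge4b_1\ge\max\{320,8/\beta\}$. Thus $j=\lfloor(R/(320\rho))^{1/2}\rfloor$ satisfies $1\le j\le n/\mu$, and

$$G(y)=g_j\big(\xi\cdot(y-x)/R\big)^{d+1}$$

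belongs to $\mathbb P_n$. By (11) and (12),

$$|G(y)|\le C\mu^{d+1}\Big(1+\frac{|y-x|}h\Big)^{-d-1}\quad(y\in K),\qquad|G(x+\zeta)|\ge2^{-d-1}\quad(|\zeta|\le4\rho).$$

Theorem 2.3 gives $\|PG\|_K\le C\mu^{d+1}e^{6400\mu/\beta}P^*$. Applying (9) to $PG$, we obtain

$$S:=\max_{|\zeta|\le4\rho}|P(x+\zeta)|\le2^{d+1}e^{12\mu\sqrt{b_1/\beta}}\|PG\|_K\le Ce^{\rho/(20h)}P^*.$$

Cauchy's estimate proves the first claim.

Now suppose $\operatorname{dist}(x,\partial\Omega)>b\mu h=2\rho$. We apply Lemma 2.2 with $Y=X\cap B(x,2\rho)\subset X(x,R)$ and

$$\psi(\zeta)=\operatorname{sinc}^{d+1}\Big(\frac{\sqrt{\zeta\cdot\zeta}}{20(d+1)h}\Big).$$

This function is admissible because $|\operatorname{Im}\sqrt{\zeta\cdot\zeta}|\le|\operatorname{Im}\zeta|$. We obtain $|P(x+\tau v)|\le CP^*$ for $|\tau|\le h$. Hence all directional derivatives of order $|\alpha|$ at $x$ are bounded by $Ch^{-|\alpha|}P^*$. Polarization gives the same bound for $D^\alpha P(x)$. □

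## 3 Estimates on Lipschitz Domains

### 3.1 Upper Bounds

By (1) and the embedding $W_p^{d+1}(\Omega)\subset L_\infty(\Omega)$, there is $A>0$ such that

$$\|\partial_{v_1}\cdots\partial_{v_k}u\|_\Omega\le k!\,(Ak^{s-1})^k\|u\|_{\mathcal H} \tag{15}$$

for all $k\ge1$ and all unit vectors $v_i$. We put

$$u^*(x)=\max_{y\in X}|u(y)|\,(1+|y-x|/h)^{-d-1}.$$

In the next lemma, $\lambda$ is a free parameter.

**Lemma 3.1** *Assume (1). There are $c,C,h_0>0$ and $\lambda_0\ge1$ such that for $h\le h_0$, $\lambda\ge\lambda_0$, all $h$-dense $X$, $u\in\mathcal H$ and $x\in\Omega$,*

$$|D^\alpha u(x)|\le e^{-c\Psi_s(h,\lambda)}\|u\|_{\mathcal H}+Ch^{-|\alpha|}\Theta(x)u^*(x).$$

*Here $\Theta(x)=1$ if $\operatorname{dist}(x,\partial\Omega)>\lambda h$, and $\Theta(x)=e^{\lambda/4}$ otherwise. For $s<1$, the constant $c$ depends only on $s$, $\phi$ and $R_0$.*

**Proof:** Suppose that $n>|\alpha|$ and $R\le R_0$ satisfy (14) and $b\mu\le\lambda/4$. Let $P$ be the Taylor polynomial of $u$ at $x$ of degree $n-1$. Then $D^\alpha P(x)=D^\alpha u(x)$, and $|u-P|\le(ARn^{s-1})^n\|u\|_{\mathcal H}$ on $X(x,R)$. Since $b\mu\le n$, Theorem 2.4 gives the assertion with the first coefficient replaced by

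$$\varepsilon=Ch^{-|\alpha|}(eARn^{s-1})^n.$$

For $s<1$, choose

$$R=R_0,\qquad n=\Big\lfloor\min\Big\{\Big(\frac{\lambda R_0}{4bh}\Big)^{1/2},\ \frac{R_0}{bh}\Big\}\Big\rfloor.$$

For $s\ge1$, put $a_0=\min\{R_0,e^{-3}/A\}$ and choose

$$R=a_0n^{1-s},\qquad n=\Big\lfloor\min\Big\{\Big(\frac{\lambda a_0}{4bh}\Big)^{1/(1+s)},\ \Big(\frac{a_0}{bh}\Big)^{1/s}\Big\}\Big\rfloor.$$

In both cases $b\mu\le\lambda/4$ and $bnh\le R$. The conditions $\mu\ge d+1$ and $n>|\alpha|$ hold if $\lambda_0$ is large and $h_0$ is small.

For $s<1$ we have $n\ge\sqrt{R_0/h}$, so $\varepsilon\le\exp(-(1-s)n|\log h|/3)$ for small $h$. For $s\ge1$ we have $\varepsilon\le Ch^{-|\alpha|}e^{-2n}\le e^{-n}$ for small $h$. Comparison with (5) finishes the proof. □

**Theorem 3.2** *Assume (1), and let $1\le q\le r\le\infty$. There are $c,h_0,\Lambda_0>0$ such that for all $h\le h_0$, all $\Lambda\ge\Lambda_0$, all $h$-dense $X$ and all $u\in\mathcal H$,*

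$$\|D^\alpha u\|_{L_q(\Omega)}\le e^{-c\Psi_s(h,\lambda)}\|u\|_{\mathcal H}+\Lambda h^{d/r-|\alpha|}\|u\|_{\ell_r(X)},$$

*where $\lambda$ is given by (4). For $s<1$, the constant $c$ depends only on $s$, $\phi$ and $R_0$.*

**Proof:** Put $\gamma=1/q-1/r$. Bounding the maximum in $(u^*)^r$ by a sum gives

$$\|u^*\|_{L_r(\Omega)}\le Ch^{d/r}\|u\|_{\ell_r(X)},$$

which is also clear for $r=\infty$. Since $\Omega$ is Lipschitz, its points within distance $t$ of $\partial\Omega$ form a set of volume at most $Ct$. Therefore

$$\|\Theta\|_{L_{1/\gamma}(\Omega)}\le C\big(1+(\lambda h)^\gamma e^{\lambda/4}\big)\le C\big(1+h^\gamma e^{\lambda/2}\big)\le C\sqrt\Lambda.$$

Lemma 3.1 and Hölder's inequality give the claim with $C\sqrt\Lambda$ in place of $\Lambda$. Here the factor $\operatorname{vol}(\Omega)^{1/q}$ is absorbed by halving $c$. It suffices to take $\Lambda_0=\max\{C^2,e^{\lambda_0}\}$. □

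The choice $r=\infty$, $\Lambda=\Lambda_0$ proves (6). The choice $\log\Lambda=h^{-1/\max\{1,s\}}$ gives the orders known for cubes [13, 17]. Away from the boundary, these orders hold with a bounded factor.

**Corollary 3.3** *Assume (1). For $h\le h_0$, all $h$-dense $X$, $u\in\mathcal H$ and $x\in\Omega$,*

$$|D^\alpha u(x)|\le\exp\Big(-c\,\Psi_s\Big(h,\,1+\frac{\operatorname{dist}(x,\partial\Omega)}h\Big)\Big)\|u\|_{\mathcal H}+Ch^{-|\alpha|}\|u\|_{\ell_\infty(X)}.$$

**Proof:** Take $\lambda=\max\{\lambda_0,\operatorname{dist}(x,\partial\Omega)/(2h)\}$ in Lemma 3.1. Then $\Theta(x)\le e^{\lambda_0/4}$. □

### 3.2 Lower Bounds

Condition (1) passes to subspaces, so a lower bound requires that $\mathcal H$ be large enough. We call $\mathcal H$ *rich* if $s>0$ and there is $C_B$ with the following property. Every real $f\in L_2(\mathbb R^d)$ whose Fourier transform is supported in $B(0,\sigma)$, $\sigma\ge1$, restricts to an element of $\mathcal H$, and

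$$\|f\|_{\mathcal H}\le e^{C_B\sigma^{1/s}}\|f\|_{L_2(\mathbb R^d)}. \tag{16}$$

The native spaces in Section 5 are rich.

**Lemma 3.4** *Let $\mathcal H$ be rich, let $P\in\mathbb P_k$ with $\|P\|_{B(z,R)}\le M$, and let $\rho>0$. Put $\sigma=\max\{1,(k+d)/\rho\}$. Then $u(x)=P(x)\operatorname{sinc}^{k+d}(|x-z|/\rho)$ satisfies*

$$\|u\|_{\mathcal H}\le CM\rho^{d/2}\max\{1,2\rho/R\}^k\,e^{C_B\sigma^{1/s}}.$$

**Proof:** Bernstein's lemma gives $|P(x)|\le M\max\{1,2|x-z|/R\}^k$. Hence

$$|u(x)|\le M\max\{1,2\rho/R\}^k\min\{1,\rho/|x-z|\}^d.$$

By the Paley–Wiener theorem, $\hat u$ is supported in $B(0,\sigma)$. Now apply (16). □

**Theorem 3.5** *Let $\mathcal H$ be rich, and suppose $r=\infty$ or $q<r$. There are $C,h_0>0$ such that*

$$\mathcal E(h,\Lambda)\ge e^{-C\Psi_s(h,\lambda)}\qquad\text{for all }h\le h_0,\ \Lambda\ge e.$$

**Proof:** Write $\Psi=\Psi_s(h,\lambda)$. After a translation, $t=t(x)=(x_1+\dots+x_d)/\sqrt d$ attains its minimum over $\overline\Omega$ at $0$. With $\beta$ as in the proof of Theorem 2.4, put

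$$\delta=\beta h/d,\qquad X=\Omega\cap\sqrt d\,\delta\,\mathbb Z^d.$$

Each cone of radius $h$ contains a lattice point, so $X$ is $h$-dense. Moreover, $\#X\le Ch^{-d}$, and $t/\delta$ is a positive integer on $X$.

For $J\in\mathbb N$ and $R\ge J\delta$, let $m=\lceil e\sqrt{R/(J\delta)}\rceil$ and

$$P(x)=\Big(\frac t{J\delta}\Big)^{|\alpha|}g_m(t/R)^{J+|\alpha|}\prod_{j=1}^J\Big(1-\frac t{j\delta}\Big).$$

Its degree is $k=m(J+|\alpha|)\asymp\sqrt{JR/\delta}$.

If $t/\delta\in[i-1,i]$ with $1\le i\le J$, the product has modulus at most $(i-1)!(J-i+1)!/J!\le1$. If $J\delta\le t\le R$, its modulus is at most $(et/(J\delta))^J$, while $g_m(t/R)\le J\delta/(e^2t)$. Hence $|P|\le1$ for $0\le t\le R$, and $|P|\le e^{-J}$ at the points of $X$ with $t\le R$. By Bernstein's lemma, $\|P\|_{B(0,R)}\le6^k$.

Let $C_1\ge1$ be a constant to be chosen. We construct $u$ with

$$\|u\|_X\le e^{-C_1\lambda},\qquad\|u\|_{\mathcal H}\le e^{C\Psi}, \tag{17}$$

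where $C$ may depend on $C_1$. In the first two cases below, $u$ is obtained from $P$ by Lemma 3.4 with $z=0$.

- If $s<1$, take $R=\delta\lceil\operatorname{diam}(\Omega)/\delta\rceil$, $J=\min\{\lceil C_1\lambda\rceil,R/\delta\}$ and $\rho=k^{1-s}$. Then $\|u\|_{\mathcal H}\le(Ck)^k\le e^{C\Psi}$. We have $\|u\|_X\le e^{-J}$, and $u$ vanishes on $X$ if $J=R/\delta$.

- If $s\ge1$ and $\lambda\le h^{-1/s}$, take $J=\lceil C_1\lambda\rceil$, $R=2C_1\Psi^{1-s}$ and $\rho=R/36$. Here $\Psi^{1+s}=\lambda/h$ and $\lambda\le\Psi$. It follows that $R\ge J\delta$, $k\asymp\Psi$ and $\sigma\le C\Psi^s$. For $|x|>R$ we have $|u(x)|\le(12\rho/R)^k\le e^{-J}$. This proves (17).

- If $s\ge1$ and $\lambda>h^{-1/s}$, take $u(x)=\sin^{|\alpha|}(\pi t/\delta)\operatorname{sinc}(\pi t/\delta)\operatorname{sinc}^d|x|$. It vanishes on $X$, and (16) applies with $\sigma\le C/h$.

In the first two cases $D^\alpha u(0)=|\alpha|!\,(\sqrt dJ\delta)^{-|\alpha|}$, and in the third $D^\alpha u(0)\ge h^{-|\alpha|}$. Thus in all cases

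$$D^\alpha u(0)\ge\max\{c,(2C_1\lambda h)^{-|\alpha|}\}.$$

The numbers $k^2/R$, $\sigma$ and $1/\delta$ are $O(h^{-3})$. Markov's inequality on $[0,R]$ and Bernstein's inequality for the bounded bandlimited factors give $|\nabla D^\alpha u|\le Ch^{-3|\alpha|-3}$ for $0\le t\le\delta$. For small $h$, therefore, $D^\alpha u\ge\frac12D^\alpha u(0)$ on $\Omega\cap B(0,h^{3|\alpha|+4})$. By the cone condition, this set has volume at least $h^{C_2}$ with $C_2=d(3|\alpha|+5)$. Hence

$$\|D^\alpha u\|_{L_q(\Omega)}\ge\tfrac12h^{C_2/q}D^\alpha u(0).$$

Since $q=\infty$ or $q<r$, we have $h^{C_2/q}\ge e^{-C_3\lambda}$. The discrete term in (3) is at most $C_4h^{-|\alpha|}e^{(1-C_1)\lambda}$. Neither $C_3$ nor $C_4$ depends on $C_1$. We can thus fix $C_1$ so that, for all $\lambda\ge1$, the discrete term is at most $\frac12\|D^\alpha u\|_{L_q(\Omega)}$. Then (3) and (17) give $\mathcal E(h,\Lambda)\ge c\,h^{C_2}e^{-C\Psi}$. This proves the claim, since $|\log h|=O(\Psi)$. □

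We do not claim a lower bound in the remaining case $q=r<\infty$.

## 4 Estimates on Smooth Convex Domains

In this section $r=\infty$ and $s<1$. We assume that $\Omega$ is *smooth convex*, by which we mean

$$\Omega=\{x:\operatorname{dist}(x,K')<R_1\}$$

for a compact convex set $K'$ and some $R_1>0$. By Blaschke's rolling theorem, this includes all bounded convex domains with $C^2$ boundary. For $x\in\overline\Omega\setminus K'$ we have $\operatorname{dist}(x,\partial\Omega)=R_1-\operatorname{dist}(x,K')$.

Let $K=\overline\Omega$, let $\Delta$ be its diameter, and let $w(v)$ be its width in the direction $v$. Put

$$w=\min_{|v|=1}w(v),\qquad N_h=\frac w{2h},\qquad\Phi(t)=\frac{(1+t)\log(1+t)+(1-t)\log(1-t)}2.$$

The quotient $\Phi(t)/t^2=\sum_{j\ge1}t^{2j-2}/(2j(2j-1))$ increases continuously from $1/2$ to $\log2$ on $[0,1]$. For $1\le n\le N$, we also set

$$a(n,N)=\frac{(N+n)!\,(N-n)!}{N!^2}.$$

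By Lemma A.1, $\frac12\log a(n,N)\sim N\Phi(n/N)$ as $n\to\infty$.

### 4.1 Polynomials

Glazyrin, Karasev and Polyanskii [7] used a multiplier that vanishes on concentric spheres to force a maximum into a ball. We use their idea with a different multiplier, chosen so that its value at a given point of the unit sphere is not too small.

**Lemma 4.1** *Let $1\le n\le N$, and let $v$ be a unit vector. There is $G:\mathbb R^d\to\mathbb R$ with the following properties.*

1. *$G(v)=1$ and $|G|\le\sqrt{a(n,N)}$. On each sphere centered at $0$, $G$ agrees with an affine function.*
2. *For $0\ne P\in\mathbb P_n$, the function $F=PG$ attains its maximal modulus $M$ over $\mathbb R^d$ at a point $y_0$ with $|y_0|<1+1/N$, and*

$$|F(y)|\ge M\cos\big(\pi N|y-y_0|/2\big)\qquad(|y-y_0|\le1/N). \tag{18}$$

**Proof:** With the numbers $c_j$ from Lemma A.1, let

$$V(t)=\frac{\sin\pi t}\pi\sum_{j=0}^N\frac{c_j}{t-j}=\sum_{j=0}^N(-1)^jc_j\operatorname{sinc}(\pi(t-j)).$$

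Then $V(0)=1$, and $V$ vanishes at the integers outside $[0,N]$. On $\mathbb R$ we have $|V|\le\sqrt{a(n,N)}$, because $\sum_{j\in\mathbb Z}\operatorname{sinc}^2(\pi(t-j))=1$. The vanishing moments of $(c_j)$ give $V(t)=O(|t|^{-n-1})$. Put $W(\tau)=V(N(1-\tau)/2)$ and

$$G(y)=\frac{W(|y|)+W(-|y|)}2+(v\cdot y)\,\frac{W(|y|)-W(-|y|)}{2|y|}.$$

This is a convex combination of $W(|y|)$ and $W(-|y|)$, so property 1 holds. Moreover, $G$ vanishes on the spheres of radii $1+2i/N$, $i=1,2,\dots$

Both fractions are even entire functions of $|y|$. Hence the restriction of $F$ to any line is entire of exponential type at most $\sigma=\pi N/2$. Since $F$ tends to $0$ at infinity, the maximum $M$ is attained at some $y_0$.

A real entire function $f$ of type at most $\sigma$ with $|f|\le M$ on $\mathbb R$ satisfies $f'^2+\sigma^2f^2\le\sigma^2M^2$ there [4, Section 11.4]. Thus $\arccos(|F|/M)$ is $\sigma$-Lipschitz, which gives (18). If $|y_0|\ge1+1/N$, then $F$ has a zero within distance $1/N$ of $y_0$. The Lipschitz bound then forces equality in (18) along a segment. By analyticity, $F$ is a cosine on the whole line, which contradicts its decay. □

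**Theorem 4.2** *Let $h\to0$ and $n^2h\to\infty$. Suppose that $nh\to0$, or that $\Omega$ is an ellipsoid and $\limsup n/N_h<1$. Then, uniformly over $P\in\mathbb P_n$ and $h$-dense sets $X$,*

$$\|P\|_K\le\exp\big((1+o(1))\,N_h\Phi(n/N_h)\big)\|P\|_X.$$

*For $nh\to0$, the exponent equals $(1+o(1))\,n^2h/w$.*

**Proof:** Fix a small $\eta>0$, put $\mu=n^2h$, and assume $P\ne0$.

*Ellipsoids.* Let $N=\lfloor(1-\eta)N_h\rfloor-1\ge n$. Map $K$ affinely onto $B(0,1+1/N)$. The image of $X$ is then $(1-\eta)/N$-dense. By Lemma 4.1, every unit vector $v$ satisfies

$$|P(v)|\le M\le\frac{\sqrt{a(n,N)}}{\sin(\pi\eta/2)}\|P\|_X.$$

The same argument works in $\mathbb R^{d+1}$, with $P$ independent of the last variable and $X\times\mathbb R$ in place of $X$. So the bound holds on all of $B(0,1)$. By (8), passing to $B(0,1+1/N)$ costs a factor $e^{O(\sqrt\mu)}$. Lemma A.1 and $\eta\to0$ give the claim.

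*General domains, $nh\to0$.* Let $N=\lfloor(1-\eta)N_h\rfloor$ and $m=\lceil\eta n\rceil$. We apply (8) with $t$ a large constant multiple of $h$. This gives $x\in\Omega$ with

$$|P(x)|\ge e^{-C\sqrt\mu}\|P\|_K,\qquad\tau:=\operatorname{dist}(x,\partial\Omega)>\Delta/N.$$

If $\tau>b\mu h/R_0$, Theorem 2.4 gives $|P(x)|\le C\|P\|_X$, which suffices. We may therefore assume $\tau=O(n^2h^2)=o(1)$.

Let $x'$ be the point of $K'$ nearest to $x$, and write $x=x'+(R_1-\tau)v$ with $|v|=1$. Then $x'$ maximizes $y\mapsto v\cdot y$ on $K'$. Let $x''$ minimize this function on $K'$, and put

$$z=\frac{x'+x''}2,\qquad Ly=(R_1-\tau)y+(v\cdot y)\frac{x'-x''}2.$$

We have

$$z+Lv=x,\qquad v\cdot Ly=\big(w(v)/2-\tau\big)\,v\cdot y. \tag{19}$$

Consequently $\|L^{-1}\|\le C$. The ellipsoid $z+LB(0,1)$ lies within distance $R_1-\tau$ of the segment $[x',x'']\subset K'$. Since $\|L\|\le\Delta$ and $\tau>\Delta/N$, it follows that $z+LB(0,1+1/N)\subset\Omega$.

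Apply Lemma 4.1 to $P(z+Ly)(v\cdot y)^m$, and write $a=a(n+m,N)$. Then

$$e^{-C\sqrt\mu}\|P\|_K\le|F(v)|\le M\le\sqrt a\,\|P\|_K\,|v\cdot y_0|^m.$$

Since $\log a=O(\mu)$ and $\mu=o(m)$, we get $|v\cdot y_0|\ge1-o(1)$. So $y_0$ is within distance $o(1)$ of $v$ or $-v$.

Choose $y_1$ with $z+Ly_1\in X$ and $|L(y_1-y_0)|\le h$. Then $|y_1-y_0|\le Ch$, and (19) gives

$$\big||y_1|-|y_0|\big|\le|v\cdot(y_1-y_0)|+o(h)\le(1+o(1))/N_h.$$

By (18), the point $y_2=|y_1|y_0/|y_0|$ satisfies $|F(y_2)|\ge(\sin(\pi\eta/2)-o(1))M$.

If $y_1\ne y_2$, consider the circle centered at $0$ through both points. On it, $F$ is a trigonometric polynomial of degree at most $n+m+1$, bounded by $M$. Bernstein's inequality yields $|F(y_1)-F(y_2)|\le CnhM=o(M)$. Therefore

$$e^{-C\sqrt\mu}\|P\|_K\le M\le C_\eta|F(y_1)|\le C_\eta\sqrt a\,(1+Ch)^m\|P\|_X.$$

Finally, $\frac12\log a\sim\frac{(1+\eta)^2}{1-\eta}\,\frac{n^2h}w$, and $\eta$ was arbitrary. □

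### 4.2 The Exact Exponent

Put $\lambda'=\min\{\lambda,N_h\log2\}$, and define $n_*\in(0,N_h]$ by

$$N_h\Phi(n_*/N_h)=\lambda'.$$

Then $n_*^2h\asymp\lambda'$. If $\lambda h\to0$, then $n_*\sim\sqrt{w\lambda/h}$.

**Theorem 4.3** *Let $\Omega$ be smooth convex, let $r=\infty$ and $1\le q\le\infty$, and assume (1) with $s<1$. There is $\Lambda_0$ with the following property. Let $h\to0$ and $\Lambda\ge\Lambda_0$ vary so that $\lambda\to\infty$. Unless $\Omega$ is an ellipsoid, assume also $\lambda h\to0$. Then*

$$\mathcal E(h,\Lambda)\le\exp\big(-(1-s+o(1))\,n_*\log n_*\big).$$

*If $\mathcal H$ is rich, this holds with equality.*

For $q<\infty$ and fixed $\Lambda$, we have $n_*\sim\sqrt{w|\log h|/(qh)}$, and we obtain (7).

**Proof:** We argue along sequences and may pass to subsequences. Fix a small $\eta>0$, on which constants may depend.

*Upper bound.* Let $n=\lfloor(1-\eta)n_*\rfloor$, so that $N_h\Phi(n/N_h)\le(1-\eta)^2\lambda'$. By Theorem 4.2 and (10), eventually

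$$h^{|\alpha|}\|D^\alpha P\|_K\le C(\lambda')^{|\alpha|}e^{(1-\eta)\lambda'}\|P\|_X\qquad(P\in\mathbb P_n).$$

Outside a set of volume $O(\lambda'h)$, we also have $h^{|\alpha|}|D^\alpha P|\le C(d,\phi,\alpha)\|P\|_X$. This follows from Theorem 2.4 if $\lambda h\to0$, and it is vacuous if $\lambda h$ is bounded below. Hence

$$\|D^\alpha P\|_{L_q(\Omega)}\le\Lambda'h^{-|\alpha|}\|P\|_X,\qquad\Lambda'=C_0+C(\lambda')^{|\alpha|+1}h^{1/q}e^{(1-\eta)\lambda'},$$

where $C_0$ depends neither on $\eta$ nor on the sequence. Since $h^{1/q}e^{\lambda'}\le\Lambda$, the second summand is $o(\Lambda)$. With $\Lambda_0=2C_0$, we eventually have $\Lambda'\le\min\{\Lambda,e^{Cn}\}$.

Let $P$ be the Taylor polynomial of $u$ of degree $n-1$ at a fixed point of $\Omega$. By (15) and convexity, $u-P$ and $D^\alpha(u-P)$ are bounded on $\Omega$ by $(Cn^{s-1})^n\|u\|_{\mathcal H}$. Since $h^{-1}\le n^2$, we obtain $\mathcal E(h,\Lambda)\le(Cn^{s-1})^n$. Letting $\eta\to0$ proves the upper bound.

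*Lower bound, step 1: a univariate profile.* Now put

$$\delta=2(1-\eta)h,\qquad N=\lceil(1+\eta)w/\delta\rceil,\qquad n=\lceil(1+\eta)n_*N/N_h\rceil.$$

If $n\le N$, then $n_*<N_h$, so $\lambda'=\lambda$ and $N\Phi(n/N)\ge(1+\eta)^2\lambda$. In this case, let $Q$ be the polynomial from Lemma A.1. If $n>N$, let $Q(t)=\prod_{i=1}^N(1-t/i)$. In both cases $\deg Q<n$, $Q(0)=1$, and eventually

$$\max_{i=1,\dots,N}|Q(i)|\le e^{-(1+\eta)\lambda},\qquad\|Q^{(l)}\|_{[0,1]}\le(C|\log h|)^l\quad(l\ge0),\qquad\|Q\|_{[0,N]}\le e^{Cn^2h}. \tag{20}$$

For $n\le N$, the last bound follows from the Coppersmith–Rivlin theorem stated in the introduction. For $n>N$, we have $|Q|\le1$ on $[0,N]$, as in the proof of Theorem 3.5.

*Step 2: dense sets.* Hyperplanes of spacing $\delta$ need not be dense enough near $\partial\Omega$, because data points must lie in $\Omega$. We therefore add an algebraic surface close to the boundary.

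The function $\omega(x)=(R_1^2-\operatorname{dist}(x,K')^2)/(2R_1)$ has a Lipschitz gradient on $\mathbb R^d$. By Jackson's theorem [20, Section 5.3], such a function can be approximated on a cube from $\mathbb P_m$ with error $O(m^{-2})$. So there is a polynomial $\omega_h$ of degree $O(h^{-1/2})$ with $\|\omega-\omega_h\|_K\le h/8$. Put $H=1-2\omega_h/h$. At distance $\tau<R_1$ from the boundary, $\omega=\tau-\tau^2/(2R_1)$. Hence $H$ changes sign inside every inner normal segment of length $h$.

For $z\in\partial\Omega$, let $\nu_z$ be the inner unit normal, and write $t=\nu_z\cdot(x-z)$. The map $z\mapsto\nu_z$ is continuous and onto the unit sphere. Thus there is a nonempty relatively open set $\Gamma\subset\partial\Omega$ on which $w(\nu_z)<(1+\eta)w$ and $|\nu_z^\alpha|\ge c$. For $z\in\Gamma$, we have $0<t<N\delta$ on $\Omega$. Put

$$Y_z=\{x\in\Omega:\ H(x)=0\ \text{ or }\ t/\delta\in\{1,\dots,N\}\}.$$

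Every $x\in K$ has distance less than $h$ from $Y_z$. Indeed, if $\operatorname{dist}(x,\partial\Omega)<h$, we use a zero of $H$ on the normal through $x$. Otherwise $B(x,\delta/2)\subset\Omega$, and this ball meets one of the hyperplanes.

*Step 3: a peak at $z\in\Gamma$.* Let $j=\lceil h^{-1/2}\rceil$ and $\ell=h^{1/2}\log^2h$. Define

$$\psi_z(x)=\frac{T_j\big(1+(\ell^2-|x-z|^2)/\Delta^2\big)}{T_j(1+\ell^2/\Delta^2)},\qquad P_z=\Big(\frac th\Big)^{|\alpha|}Q(t/\delta)\,g_j(t/\Delta)^{|\alpha|+1}H\,\psi_z.$$

Here $\psi_z$ is a needle polynomial of the kind used in [10]. It satisfies $|\psi_z|\le1$ on $K$, and

$$|\psi_z|\le2e^{-(\log^2h)/\Delta}\qquad\text{on }K\setminus B(z,\ell). \tag{21}$$

Since $n^2h\to\infty$, the degree of $P_z$ is at most $k=n+O(h^{-1/2})=(1+o(1))n$.

On $K$ we have $0\le\omega\le\operatorname{dist}(\cdot,\partial\Omega)\le t$. By (11), both $g_j(t/\Delta)H$ and $g_j(t/\Delta)\,t/h$ are therefore bounded on $K$, uniformly in $h$. Thus (20) gives

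$$\|P_z\|_{Y_z}\le Ce^{-(1+\eta)\lambda},\qquad\|P_z\|_K\le e^{Cn^2h}\le C^k. \tag{22}$$

Bernstein's lemma on $B(z+R_1\nu_z,R_1)\subset K$ gives $\|P_z\|_{B(z,R_1)}\le C^k$. By Lemma 3.4,

$$u_z(x):=P_z(x)\operatorname{sinc}^{k+d}\big(|x-z|/k^{1-s}\big)\qquad\text{satisfies}\qquad\|u_z\|_{\mathcal H}\le(Ck^{1-s})^k.$$

Consider the cap

$$U_z=\{x\in B(z+R_1\nu_z,R_1):\ t\le h/\log^2h\}.$$

It has volume $h^{(d+1)/2+o(1)}$, and $|x-z|^2\le2R_1t$ on it. Write $u_z=(t/h)^{|\alpha|}f_z$. On $U_z$ we have $H\ge3/4-o(1)$, and the other factors of $f_z$ are $1+o(1)$. For $Q$ and $g_j$, this follows from (20) and (12). For $\psi_z$, it follows from $T_j'\le j^2T_j$ on $[1,\infty)$. For the sinc factor, it follows from $k|x-z|^2=o(1)$. Hence $f_z\ge1/2$ on $U_z$.

On $U_z$, the derivatives of $f_z$ of order $l$ are $O((|\log h|/h)^l)$. To see this, use (20) for $Q$, (10) for the bounded polynomial $g_j^{|\alpha|+1}H\psi_z$ of degree $O(h^{-1/2})$, and Bernstein's inequality for the sinc factor. Leibniz' rule now gives

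$$h^{|\alpha|}|D^\alpha u_z|=|\alpha|!\,|\nu_z^\alpha|\,f_z+O(1/|\log h|)\ge c\qquad\text{on }U_z. \tag{23}$$

*Step 4: conclusion.* We construct $u$ and an $h$-dense set $X$ such that

$$\|u\|_X\le Ce^{-(1+\eta)\lambda},\qquad\|D^\alpha u\|_{L_q(\Omega)}\ge\max\{h^{1/q-|\alpha|}e^{-o(\lambda)},\,h^C\},\qquad\|u\|_{\mathcal H}\le(Ck^{1-s})^k. \tag{24}$$

If $q=\infty$ or $\lambda/|\log h|\to\infty$, take $u=u_z$ for one $z\in\Gamma$. By compactness, $Y_z$ contains a finite $h$-dense set $X$. Then (24) follows from (22) and (23).

It remains to treat $q<\infty$ and $\lambda\asymp|\log h|$. Choose points $z_1,\dots,z_I\in\Gamma$ with mutual distances at least $3\ell$, where $I\asymp\ell^{1-d}$. Put $B_i=B(z_i,\ell)$ and

$$u=\sum_{i=1}^Iu_{z_i},\qquad Y=\Big(\Omega\setminus\bigcup_iB_i\Big)\cup\bigcup_i(Y_{z_i}\cap B_i).$$

A ball of radius $h$ meets at most one $B_i$. By step 2, each point of $K$ therefore has distance less than $h$ from $Y$. So $Y$ contains a finite $h$-dense set $X$.

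Here $n^2h=O(|\log h|)$. By (20) and (21), $P_{z_i}$ is smaller than any power of $h$ on $K\setminus B_i$. By (10) on the convex sets $K\cap B_{i'}$, the same holds for $D^\alpha u_{z_i}$ on $U_{z_{i'}}$ when $i'\ne i$. Thus (22) gives the first bound in (24), and (23) gives $|D^\alpha u|\ge ch^{-|\alpha|}$ on every cap. The caps are disjoint and have total volume

$$I\,h^{(d+1)/2+o(1)}=h^{1+o(1)}.$$

This proves the second bound in (24). The third follows from $I\le C^k$.

By (24), the discrete term in (3) is at most $Ch^{1/q-|\alpha|}e^{-\eta\lambda}$, which is eventually less than half of the left-hand side. Hence $\mathcal E(h,\Lambda)\ge\frac12h^C(Ck^{1-s})^{-k}$. Since $k\sim\frac{(1+\eta)^2}{1-\eta}n_*$, letting $\eta\to0$ completes the proof. □

## 5 Kernels and Native Spaces

Let $\mathcal K$ be a continuous, integrable radial kernel such that, for some $s>0$ and positive constants $c_1,\dots,c_4$,

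$$c_1e^{-c_2|\xi|^{1/s}}\le\widehat{\mathcal K}(\xi)\le c_3e^{-c_4|\xi|^{1/s}}. \tag{25}$$

Up to a constant factor, the squared norm of $u$ in the native space $\mathcal N_{\mathcal K}(\Omega)$ is the minimum of $\int|\hat f|^2/\widehat{\mathcal K}$ over all extensions $f$ of $u$ [21, Chapter 10]. The upper bound in (25) gives $\sup_\xi(1+|\xi|^2)^k\widehat{\mathcal K}(\xi)\le C^kk^{2sk}$, and hence (1) with $p=2$. The lower bound gives (16).

Gaussians satisfy (25) with $s=1/2$. For $\vartheta>d/2$, the inverse multiquadric $(c^2+|x|^2)^{-\vartheta}$ has a positive continuous Fourier transform that is asymptotic to a multiple of $|\xi|^{\vartheta-(d+1)/2}e^{-c|\xi|}$; see [21, Theorem 6.13]. So it satisfies (25) with $s=1$. Theorems 3.2, 3.5 and 4.3 give the following.

**Corollary 5.1** *Let $q<\infty$ and $r=\infty$, and fix $\Lambda\ge\Lambda_0$. As $h\to0$,*

$$-\log\mathcal E(h,\Lambda)\asymp\begin{cases}|\log h|^{3/2}/\sqrt h&\text{for Gaussians},\\ |\log h|^{1/2}/\sqrt h&\text{for inverse multiquadrics}.\end{cases}$$

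*For Gaussians on a smooth convex domain, the ratio of the left-hand side to the right-hand side tends to $\frac14\sqrt{w/q}$.*

This limit does not depend on $d$, $\alpha$ or the shape parameter. We have not determined it for nonconvex domains or for domains with corners.

## 6 Application to Smoothed Interpolation

Let $\mathcal H=\mathcal N_{\mathcal K}(\Omega)$ with $\mathcal K$ as in (25). For $f\in\mathcal H$ and $\kappa>0$, let $f_\kappa$ minimize $\|g-f\|_{\ell_2(X)}^2+\kappa\|g\|_{\mathcal H}^2$ over $g\in\mathcal H$.

**Theorem 6.1** *For $h\le h_0$, all $h$-dense $X$ and all $\Lambda\ge\Lambda_0$,*

$$\|D^\alpha(f-f_\kappa)\|_{L_2(\Omega)}\le\Big(2e^{-c\Psi_s(h,\log\Lambda)}+\Lambda\sqrt\kappa\,h^{d/2-|\alpha|}\Big)\|f\|_{\mathcal H}.$$

**Proof:** Comparison with $g=f$ gives $\|f_\kappa\|_{\mathcal H}\le\|f\|_{\mathcal H}$ and $\|f-f_\kappa\|_{\ell_2(X)}\le\sqrt\kappa\|f\|_{\mathcal H}$. Apply Theorem 3.2 with $q=r=2$. □

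For $\Lambda=\Lambda_0$, the regularization term is smaller than that in [17, Theorem 6.4] by a factor of order $h^{d/2}$.

## 7 Application to Learning from Inexact Data

Let $\Omega$ be smooth convex, let $\mathcal H$ be a Gaussian native space, and let $q<\infty$. Suppose that $\|f\|_{\mathcal H}\le1$ and that the values of $f$ on $X$ are given with errors at most $\delta$. Let $f^*$ be the function of least norm that fits the data within $\delta$, as in hard-margin support vector regression. Put

$$h_\delta=\frac w{2q}\,\frac{(\log|\log\delta|)^3}{|\log\delta|^2}.$$

**Theorem 7.1** *If $0<\theta<1$, there is $C$ such that $\|f-f^*\|_{L_q(\Omega)}\le C\delta$ for all small $\delta$ and all $\theta h_\delta$-dense sets $X$. If $\theta>1$, then for every $C$ and all sufficiently small $\delta$ there is a $\theta h_\delta$-dense set on which no recovery method guarantees an error of at most $C\delta$.*

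**Proof:** Take $\alpha=0$ and $r=\infty$. For fixed $\Lambda\ge\Lambda_0$, Corollary 5.1 gives

$$\mathcal E(\theta h_\delta,\Lambda)=\delta^{\,\theta^{-1/2}+o(1)}.$$

For $\theta<1$, apply (3) to $f-f^*$, using $\|f-f^*\|_{\mathcal H}\le2$ and $\|f-f^*\|_X\le2\delta$.

For $\theta>1$, let $\Lambda=\max\{C,\Lambda_0\}$. Then $\mathcal E(\theta h_\delta,\Lambda)>\Lambda\delta$ for small $\delta$. So there are $u$ and a $\theta h_\delta$-dense set $X$ with

$$\|u\|_{L_q(\Omega)}>\Lambda\delta\|u\|_{\mathcal H}+\Lambda\|u\|_X.$$

Normalize $u$ by $\max\{\|u\|_{\mathcal H},\|u\|_X/\delta\}=1$. Both $u$ and $-u$ are then compatible with zero data. Any method has error at least $\|u\|_{L_q(\Omega)}>C\delta$ for one of them. □

## A Discrete Chebyshev Polynomials

The following facts are consequences of classical formulas. The link between vanishing moments and discrete orthogonal polynomials is developed in [9].

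**Lemma A.1** *Let $1\le n\le N$ and $a=a(n,N)$.*

1. *There are real numbers $c_0=1,c_1,\dots,c_N$ with $\sum_{j=0}^Nc_j^2=a$ and $\sum_{j=0}^Nc_jP(j)=0$ for all univariate polynomials $P$ of degree less than $n$.*
2. *There is a polynomial $Q$ of degree less than $n$ with $Q(0)=1$, $\sum_{j=1}^NQ(j)^2=1/(a-1)$, and $\|Q^{(l)}\|_{[0,1]}\le(1+\log n)^l$ for all $l\ge0$.*
3. *As $n\to\infty$, $\frac12\log a\sim N\Phi(n/N)$, uniformly in $N\ge n$.*

**Proof:** By [19, Section 2.8], the $k$-th forward differences of $k!\binom tk\binom{t-N}k$, $0\le k<N$, are orthogonal polynomials on $\{0,\dots,N-1\}$. Their squared norms are $\frac{(N+k)!}{(2k+1)(N-k-1)!}$. Their values at $t=N$ are $(N+k)!/N!$, since only one term of the difference is nonzero there. After the reflection $t\mapsto N-t$, the orthonormal polynomials $p_k$ on $\{1,\dots,N\}$ therefore satisfy

$$p_k(0)^2=(2k+1)\frac{(N+k)!\,(N-k-1)!}{N!^2}=a(k+1,N)-a(k,N),$$

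where $a(0,N)=1$. Put $Z(t)=\sum_{k<n}p_k(0)p_k(t)$. Then

$$Z(0)=\sum_{j=1}^NZ(j)^2=a-1,\qquad\sum_{j=1}^NZ(j)P(j)=P(0)\quad(\deg P<n).$$

We take $c_j=-Z(j)$ for $j\ge1$, and $Q=Z/Z(0)$. This proves the first two claims, apart from the derivative bound.

The zeros $z_1<\dots<z_k$ of $p_k$ exceed $1$, and there is an integer strictly between any two of them [19, Theorem 3.41.2]. Hence $z_i\ge i$. On $[0,1]$, the $l$-th derivative of $p_k(t)/p_k(0)=\prod_i(1-t/z_i)$ is thus bounded by $(\sum_i1/z_i)^l\le(1+\log n)^l$. The polynomial $Q$ is a convex combination of these polynomials, so it obeys the same bound.

Finally, with $N'=N+1/2$,

$$\frac12\log a=\frac12\sum_{i=1}^n\log\frac{N+i}{N+1-i}=\sum_{i=1}^n\Phi'\Big(\frac{i-1/2}{N'}\Big).$$

Since $\Phi'$ is increasing, this sum lies between the two numbers $N'\Phi((n\pm\frac12)/N')$. The third claim follows because $\Phi(t)/t^2$ is positive and uniformly continuous on $[0,1]$. □
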